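# Finding Local Minima Without Escaping Phases: A Transfer Theorem for Linear Decentralized Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-asymptotic guarantees for escaping saddle points are usually proved one algorithm at a time, often after an escaping phase has been added to the algorithm. We prove a single theorem for *linear* methods, whose iterates are linear combinations of past gradients with coefficients that do not depend on the trajectory. Suppose that sample gradients and Hessians are Lipschitz in mean square, and that the method obeys a first-order tracking inequality whose relative mean-square error is at most an inverse logarithm. Then small independent Gaussian noise on each node makes a uniformly random iterate an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with constant probability, at the first-order rate up to logarithms.

There are two main consequences. First, every time-invariant linear decentralized method with finite memory that passes a convergence test on *linear* functions finds such a point in $\tilde O(\epsilon^{-2})$ rounds, given a suitable stepsize, added noise, and exact or large-batch gradients. Second, under bounded variance, noisy gradient tracking with STORM needs $\tilde O(n^{-1}\epsilon^{-3})$ samples on each of $n$ nodes for small $\epsilon$, with batchsize one after initialization. Counterexamples show that the squared logarithm in our bound is tight, that the relative error threshold is tight up to an iterated logarithm, and that linearity cannot be dropped.

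## 1 Introduction

In decentralized optimization, worker nodes train a common model while communicating only with their neighbors. The first-order theory is broad. It covers gradient tracking, primal-dual schemes, variance reduction, directed and random graphs, compression and delays. A first-order stationary point may be a saddle point, however, and the second-order theory covers much less.

The algorithm PEDESTAL (Anonymous [2023]) gave the first non-asymptotic second-order guarantee of order $\tilde O(\epsilon^{-3})$ for decentralized stochastic problems. Its authors asked whether saddle points can be escaped without coordination, and they let each node switch between a descent phase and an escaping phase on its own. Two obstacles remain.

(1) The algorithm pays for second-order optimality. It maintains thresholds, anchors and counters, and it uses batches of size $\epsilon^{-3/4}$. Its constant-batch version reaches only the curvature tolerance $\epsilon^{0.2}$. The underlying first-order method, GT-HSGD (Xin et al. [2021]), has batchsize one and a linear speedup in the number of nodes.

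(2) The analysis does not transfer. Consensus error and estimator error must be bounded again for the difference of two coupled runs. This is the longest part of the proof, and it must be redone for every new estimator or communication scheme.

This leads to the following question:

*Does the first-order analysis of a decentralized method already imply that the method, with a little independent noise and no phases, finds local minima at the same rate?*

We show that it does for linear methods whose analysis has a standard form, up to logarithmic factors. The problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x,\xi). \tag{1}$$

A point $x$ is an $(\epsilon,\epsilon_H)$-second-order stationary point (SOSP) if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. As usual in this literature, "local minimum" refers to this approximate notion.

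Under the assumptions of Section 4.1, our contributions are as follows.

- We prove that a first-order tracking inequality with small relative error implies second-order optimality for any linear method (Theorem 1).
- For time-invariant methods with finite memory, no inequality needs to be checked. Asymptotically correct behavior on linear functions suffices (Theorem 2). This covers gradient tracking, push-pull, EXTRA and NIDS together.
- We show that GT-HSGD with added noise finds an $(\epsilon,\sqrt\epsilon)$-SOSP with batchsize one and, for small $\epsilon$, linear speedup, even on random networks (Theorem 3). We also treat D-PSGD, PAGE, sparsified error feedback and delays (Corollary 1).
- We show that linearity, the small relative error and the squared logarithm in Theorem 1 are all needed (Proposition 1).

Our guarantees concern a uniformly random iterate and depend polynomially on the inverse failure probability. We do not provide a stopping certificate.

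## 2 Related Work

Table 1 compares Theorem 3 with the closest results.

| Name | Setting | Escape mechanism | Batchsize | Gradients per node |
|---|---|---|---|---|
| GT-HSGD | decentralized | none (first order only) | $1$ | $O(n^{-1}\epsilon^{-3})$ |
| SSRGD | centralized | phases | $\epsilon^{-1}$ | $\tilde O(\epsilon^{-3.5})$ |
| SPIDER-SFO$^+$ | centralized | curvature search | $\epsilon^{-1}$ | $\tilde O(\epsilon^{-3})$ |
| Pullback | centralized | phases | $\epsilon^{-1}$ | $\tilde O(\epsilon^{-3})$ |
| PEDESTAL | decentralized | local phases | $\epsilon^{-3/4}$ | $\tilde O(\epsilon^{-3})$ |
| Algorithm 1 | decentralized | noise only | $1$ | $\tilde O(n^{-1}\epsilon^{-3})$ |

Table 1: Leading terms for $\epsilon_H=\sqrt\epsilon$ and small $\epsilon$. Batchsizes are averages and exclude initialization.

### 2.1 Decentralized Algorithms for First-Order Optimality

Standard methods include D-PSGD (Lian et al. [2017]), EXTRA (Shi et al. [2015]), NIDS (Li et al. [2019]), gradient tracking (Nedić et al. [2017]) and push-pull (Pu et al. [2021]). GT-HSGD combines tracking with the STORM estimator (Cutkosky and Orabona [2019]).

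Unified first-order analyses use error recursions (Li and Richtárik [2020]), expected contraction of random networks (Koloskova et al. [2020]), small-gain arguments (Nedić et al. [2017]) and linear system descriptions (Sundararajan et al. [2019]). Our hypothesis and its verification follow these works and Xin et al. [2021]. The new part is the second-order conclusion.

### 2.2 Algorithms for Second-Order Optimality

Noise injection goes back to Ge et al. [2015]. Jin et al. [2017, 2021] obtained polylogarithmic dependence on the dimension by coupling two runs, an idea that we also use. The bound of Jin et al. [2017] has a factor $\log^4d$. Zhang and Li [2021] reduced the logarithmic factors with a separate curvature search.

Individual analyses exist for variance reduction (Fang et al. [2018], Li [2019], Chen et al. [2022]), compression (Avdiukhin and Yaroslavtsev [2021]), local updates (Murata and Suzuki [2022]) and decentralized methods (Tziotis et al. [2020], Vlaski and Sayed [2020], Anonymous [2023]). Avdiukhin and Yaroslavtsev already exploit linearity of the compressor. Zhou [2026] obtains near-optimal finite-sum rates with explicit curvature routines, under weaker smoothness assumptions than ours.

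### 2.3 General Principles

Stable manifold arguments apply to large classes of methods, but they are asymptotic (Lee et al. [2019], Daneshmand et al. [2020], Qiu et al. [2026]). Neon and Neon2 (Xu et al. [2018], Allen-Zhu and Li [2018]) are non-asymptotic reductions. They interrupt the method to run a curvature search, which on a network requires coordination. We know of no earlier general non-asymptotic result of the kind in Theorem 1, which adds only noise.

## 3 Method

### 3.1 Algorithm

For a stack $X=(x^{(1)},\dots,x^{(n)})$, write $\bar x$ for its average and $|X|^2=\frac1n\sum_i\|x^{(i)}\|^2$. Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $X^\perp=(I-J)X$. The letters $c$ and $C$ denote small and large absolute constants.

Our main example is Algorithm 1, which is GT-HSGD with noise added in the last step. Samples are independent across nodes and rounds.

**Algorithm 1** Noisy GT-HSGD

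**Input:** $x_0^{(i)}=x_0$ and $V_{-1}=Y_{-1}=0$. **Parameters:** $b_0,\beta,\eta,r$. For $t=0,1,\dots$:

1. If $t=0$, node $i$ sets $v_0^{(i)}$ to the average of $b_0$ sample gradients at $x_0$. Otherwise it draws one sample $\xi$ and sets
$$v_t^{(i)}=\nabla F_i(x_t^{(i)},\xi)+(1-\beta)\big(v_{t-1}^{(i)}-\nabla F_i(x_{t-1}^{(i)},\xi)\big).$$
2. Mix the trackers: $Y_t=W_t'(Y_{t-1}+V_t-V_{t-1})$.
3. Node $i$ draws $\zeta_t^{(i)}\sim\mathcal N(0,\frac{r^2}{d}I)$. Let $Z_t$ be the stack of these vectors.
4. Mix the models: $X_{t+1}=W_t\big(X_t-\eta(Y_t+Z_t)\big)$.

These updates still make sense when gradients are replaced by arbitrary vector fields, and when vectors are replaced by pairs of vectors. We now define the class of methods with this property.

Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb R^d\times\mathbb R^d$. A $d\times d$ matrix acts on a pair by acting on both components. A *field* is a family of maps $G_i(\cdot,\xi):\mathbb X\to\mathbb X$. Its means are $G_i=\mathbb E_\xi G_i(\cdot,\xi)$ and $G=\frac1n\sum_iG_i$.

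**Definition 1.** *(Linear Method)* In round $t$, a linear method receives inputs $Z_t=(\zeta_t^{(i)})_{i\le n}$, makes finitely many calls $G_i(q,\xi)$ or $G_i(q)$, and produces a reference point $x_{t+1}$. Every query point and reference point equals $x_0$ plus a sum of earlier answers and inputs, each multiplied by a $d\times d$ matrix. The *schedule* consists of the nodes called, the samples and these matrices. It may be random, but it is generated without looking at answers or inputs.

The reference point is usually the network average, and no node has to compute it. Given a stepsize $\eta$, define the *tracking error* $e_t$ by

$$x_{t+1}=x_t-\eta\big(G(x_t)+\bar\zeta_t+e_t\big). \tag{2}$$

The *noisy run* uses $G_i(\cdot,\xi)=\nabla F_i(\cdot,\xi)$ and inputs $\zeta_t^{(i)}\sim\mathcal N(0,\frac{r^2}dI)$, independent of each other and of the schedule. Let $\mathcal F_t$ be generated by the schedule of rounds before $t$ and the Gaussian vectors of rounds up to $t$.

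**Definition 2.** *(Regular Field)* Fix constants $(\bar L,\bar\sigma,\bar\varsigma,M)$. A field is regular on a set $U\ni x_0$ if $\frac1n\sum_i\|G_i(x_0)\|^2\le M^2$ and, for all $i$, $x\in U$ and $y\in\mathbb X$,

$$\mathbb E\|G_i(x,\xi)-G_i(y,\xi)\|^2\le\bar L^2\|x-y\|^2,$$
$$\mathbb E\|G_i(x,\xi)-G_i(x)\|^2\le\bar\sigma^2,\qquad \frac1n\sum_j\|G_j(x)-G(x)\|^2\le\bar\varsigma^2 .$$

**Definition 3.** *(Tracking Inequality)* A method satisfies the tracking inequality with parameters $(\theta,\kappa,\nu,\Gamma)$, where $\kappa\ge1$, if there are nonnegative numbers $\pi_t,\nu_t$ with the following properties. First, $\sum_t\pi_t\le1$ and $\sum_{t<N}\nu_t^2\le\nu^2N+\Gamma$ for all $N$. Second,

$$\mathbb E\big[\|e_t\|^2\mathbb 1_{t<\tau}\big]\le\nu_t^2+\theta\sum_{j\le t}\pi_{t-j}\,\mathbb E\Big[\big(\|G(x_j)\|^2+\|\bar\zeta_j\|^2+\kappa|Z_j^\perp|^2\big)\mathbb 1_{j<\tau}\Big] \tag{3}$$

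for all $t$, all fields on either space $\mathbb X$ that are regular on some set $U$, all adapted square-integrable inputs, and all stopping times $\tau$ such that $x_j\in U$ for $j<\tau$.

### 3.2 Discussion

#### 3.2.1 The Hypothesis Is First-Order

Inequality (3) bounds the error by a noise floor plus a fraction $\theta$ of recent squared gradients. It mentions no Hessian and no second run. First-order proofs typically establish it through one-step recursions, and such recursions remain valid under stopping. In our examples, making $\theta$ an inverse logarithm costs at most the square root of a logarithm in the stepsize.

#### 3.2.2 Two Runs Are One Run

For a linear method, a run together with its magnified difference from a second run is a single run on a lifted field. This field is regular for every magnification. Thus (3) also controls the errors in the difference, at every scale. This replaces the algorithm-specific part of earlier proofs.

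#### 3.2.3 The Rayleigh Quotient

We show that the difference grows by following its Rayleigh quotient. Errors lower this quotient only through their *squares*, so mean-square bounds suffice. The argument is a discrete analogue of the Dirichlet quotient method for parabolic equations (Bardos and Tartar [1973]).

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** *(Initial Point)* $f(x_0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(x_0)\|^2\le M^2$.

**Assumption 2.** *(Variance and Heterogeneity)* Sample gradients are unbiased with variance at most $\sigma^2$, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$. Either constant may be infinite in a result whose bound does not involve it.

**Assumption 3.** *(Lipschitz Gradient)* $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 4.** *(Lipschitz Hessian)* The functions $f$ and $F_i(\cdot,\xi)$ are twice continuously differentiable, and
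$$\mathbb E\|(\nabla^2F_i(x,\xi)-\nabla^2F_i(y,\xi))w\|^2\le\rho^2\|x-y\|^2\|w\|^2 .$$

Assumptions 3 and 4 are mean-square versions of those used for PEDESTAL. They imply that $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz. The next assumption is used only for Algorithm 1 and D-PSGD.

**Assumption 5.** *(Expected Spectral Gap)* Each mixing step uses a doubly stochastic matrix $W$, drawn independently of everything before it, with $\mathbb E\|(W-J)v\|^2\le(1-p)\|v\|^2$ for all $v\in\mathbb R^n$. Here $p\in(0,1]$. Different coordinates may use different matrices.

A fixed matrix has $p=1-\|W-J\|^2$. The assumption also allows random link failures, pairwise gossip, randomly skipped communication and mixing of random coordinates.

### 4.2 Main Theorem

Fix $\epsilon_H\in(0,L]$. From now on, regularity refers to the constants

$$R=\epsilon_H/\rho,\qquad \bar L=2L,\qquad\bar\sigma^2=\sigma^2+L^2R^2,\qquad\bar\varsigma^2=\varsigma^2+L^2R^2,$$

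and to the $M$ of Assumption 1.

**Theorem 1.** *Let Assumptions 1–4 hold, let $\eta L\le\frac12$ and $r>0$, and let*

$$\ell\ge\log\Big(e+\frac{L^2}{\rho r}\sqrt{\frac{nd}{\eta L}}\Big). \tag{4}$$

*Suppose a linear method satisfies the tracking inequality with $\theta\le c/\ell$. Put*

$$\mathcal B=\frac{\Delta/\eta+\Gamma}{T}+\nu^2+\kappa r^2 .$$

*Then the noisy run, at a uniformly random round $s\in\{0,\dots,T-1\}$, satisfies*

$$\mathbb E\|\nabla f(x_s)\|^2\le6\mathcal B,\qquad \Pr\big[\lambda_{\min}(\nabla^2f(x_s))<-\epsilon_H\big]\le\frac{C\ell^2\rho^2\mathcal B}{\epsilon_H^4}. \tag{5}$$

Thus the first-order bound $\mathcal B$ also bounds the fraction of time spent at points of negative curvature.

### 4.3 Consequences

Given $\epsilon>0$ and $\delta\in(0,1)$, put

$$\epsilon_*=c\sqrt\delta\,\min\{\epsilon,\ \epsilon_H^2/(\rho\ell)\}.$$

A method *succeeds in $T$ rounds* if the iterate of a uniformly random node at a uniformly random round before $T$ is a $(2\epsilon,2\epsilon_H)$-SOSP with probability at least $1-\delta$.

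Below, $1/\eta$ and $1/r$ are polynomial in $\ell$ and the problem parameters. Hence (4) holds for some $\ell$ that is logarithmic in these parameters, and we fix such an $\ell$. For $\epsilon_H=\sqrt{\rho\epsilon}$ and constant $\delta$, we have $\epsilon_*=\tilde\Theta(\epsilon)$.

A *time-invariant method* is given by fixed real matrices $\mathbf A,\mathbf B,\mathbf C$ of finite size:

$$S_0=0,\qquad S_{t+1}=\mathbf AS_t-\eta\mathbf Bg_t,\qquad X_t=\mathbf 1x_0+\mathbf CS_t. \tag{6}$$

Here $g_t^{(i)}$ is node $i$'s gradient at $x_t^{(i)}$ plus its input $\zeta_t^{(i)}$. The method *passes the linear test* if the following holds in dimension one, whenever $g_0$ is arbitrary and $g_t=g$ for all $t\ge1$:

- if $\mathbf 1^\top g=0$, all nodes converge to a common point;
- if $g=\mathbf 1$, the average iterate tends to $-\infty$.

This asks for correct behavior on linear objectives after one disturbed round. It involves no rate and does not depend on $\eta$.

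**Theorem 2.** *Let Assumptions 1–4 hold, and let a time-invariant method pass the linear test. Allow $c$ and $C$, including the constant in $\epsilon_*$, to depend on $(\mathbf A,\mathbf B,\mathbf C)$ and hence on the network. Take $\eta=c/(L\sqrt\ell)$ and $r=\eta L\epsilon_*$. With exact local gradients, or fresh batches of size at least $\bar\sigma^2/\epsilon_*^2$, the noisy run succeeds in any number of rounds*

$$T\ge C(\sqrt\ell L\Delta+M^2)/\epsilon_*^2 .$$

For gradient tracking and push-pull with primitive mixing matrices, the tracker converges geometrically to $\mathbf 1^\top g$ times a positive vector, so the test is passed. For EXTRA and NIDS with their usual symmetric mixing matrices, the average takes exact gradient steps. Their other modes are stable and are driven only by $g_t-g_{t-1}$, so they pass as well. Fixed gradient delays and exponential averaging of gradients preserve the test.

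**Theorem 3.** *Let Assumptions 1–5 hold, with $\varsigma=\infty$ allowed. Run Algorithm 1 with*

$$\beta=\min\Big\{\frac{n\epsilon_*^2}{\bar\sigma^2},\frac{p^4}{n}\Big\},\qquad b_0=\lceil1/\beta\rceil,\qquad\eta=\frac cL\sqrt{\frac{n\beta}{\ell}},\qquad r=p^2\epsilon_* .$$

*It succeeds in any number of rounds*

$$T\ge C\Big(\frac{\sqrt\ell L\Delta\bar\sigma}{n\epsilon_*^3}+\frac{\sqrt\ell L\Delta}{p^2\epsilon_*^2}+\frac{\bar\sigma^2}{n\epsilon_*^2}+\frac{M^2}{p^4\epsilon_*^2}\Big),$$

*using at most $b_0+2T$ sample gradients per node.*

For $\epsilon_H=\sqrt{\rho\epsilon}$, constant $\delta$, $\sigma>0$ and small $\epsilon$, this is $\tilde O(L\Delta\sigma/(n\epsilon^3))$. The leading term does not depend on the network and matches the first-order rate of GT-HSGD.

For general tolerances the dependence is $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$. When $\epsilon_H\ll\sqrt\epsilon$, this improves on the bound $\tilde O(\epsilon\epsilon_H^{-8}+\epsilon^4\epsilon_H^{-11})$ derived in Appendix D of Anonymous [2023]. In that regime it does not reach the $\epsilon_H^{-5}$ stated in their main theorem, or the centralized rates obtained with curvature search (Fang et al. [2018], Arjevani et al. [2020]).

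**Corollary 1.** *Let Assumptions 1–4 hold, and choose $\eta$ and $r$ as in Appendix C.4.*

*(a) Under Assumption 5, noisy D-PSGD with batchsize one succeeds in*
$$O\Big(L\Delta\Big(\frac{\bar\sigma^2}{n\epsilon_*^4}+\frac{\bar\sigma+\bar\varsigma}{p\,\epsilon_*^3}+\frac1{p\,\epsilon_*^2}\Big)\Big)\ \text{rounds.}$$

*(b) The noisy versions of the following methods succeed in $O((1+\chi\sqrt\ell)L\Delta/\epsilon_*^2)$ rounds:*

- *gradient descent, with $\chi=0$;*
- *PAGE (Li et al. [2021]) on a sum of $N$ terms, with $\chi=\sqrt N$;*
- *EF21 (Richtárik et al. [2021]) sending $k$ random coordinates, with $\chi=2d/k$;*
- *aggregation of exact local gradients with trajectory-independent delays at most $D$, with $\chi=D$.*

## 5 Limits of the Theorem

This paper contains no experiments. Instead, we test Theorem 1 against counterexamples.

**Proposition 1.** *For large $d$ there are instances with $n=1$, exact gradients and absolute constants $L,\rho,\Delta$ on which the following hold, for $\eta=1/(2L)$ and $r\le1$.*

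*(a) With probability $1-o(1)$, the first $\Omega(\log^2d)$ iterates of noisy gradient descent all have $\lambda_{\min}\le-\frac13$.*

*(b) For each $\theta\in(0,1]$, some linear method satisfies (3) with this $\theta$ and $\nu=\Gamma=0$, yet its first $T$ iterates all have $\lambda_{\min}=-1$ with probability at least $1-2T(d^{-\theta/15}+e^{-\sqrt d/2})$.*

*(c) Some nonlinear method satisfies (3) with $\theta=\Gamma=0$ and $\nu=r$, yet its first $T$ iterates all have $\lambda_{\min}=-1$ with probability at least $1-2Te^{-d/2}$.*

Take $r=1/d$, so that $\ell=\Theta(\log d)$. Part (a) shows that $\ell^2$ in (5) cannot be replaced by $o(\ell^2)$. Part (b), with $T=\lceil\log^3d\rceil$, shows that (5) fails at $\theta=60\log\log d/\log d$. In particular, a constant relative error is enough for first-order convergence but can delay escape by a power of $d$.

## 6 Conclusion

For linear methods with mean-square Lipschitz sample gradients and Hessians, a sufficiently accurate first-order tracking inequality already contains a second-order guarantee. Independent noise is enough to obtain it, without phases or a shared perturbation. Trajectory-dependent schedules, such as Top-$k$ compression, lie outside the theorem. Proposition 1(c) shows that a general result for them needs a further hypothesis.

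## A Proof of Theorem 1

### A.1 Notation

Since $\ell\ge1$, we may assume $\theta\le1/16$. For the noisy run, define

$$\mathsf G_t=\mathbb E\|\nabla f(x_t)\|^2+\kappa r^2,\qquad \mathsf E_t=\nu_t^2+\theta\sum_{j\le t}\pi_{t-j}\mathsf G_j,\qquad B_t=\mathsf G_t+\mathsf E_t .$$

We repeatedly use the standard descent inequality. If $\varphi$ has a $(1/\eta')$-Lipschitz gradient, then for every vector $q$,

$$\varphi\big(x-\eta'(\nabla\varphi(x)+q)\big)\le\varphi(x)-\tfrac{\eta'}2\|\nabla\varphi(x)\|^2+\tfrac{\eta'}2\|q\|^2. \tag{7}$$

### A.2 Outline

The first lemma is the usual first-order analysis.

**Lemma 1.** *(Descent) For $N\ge T$, we have $\sum_{t<N}\mathsf G_t\le6N\mathcal B$ and $\sum_{t<N}B_t\le9N\mathcal B$. Moreover, $\mathbb E\|x_{t+1}-x_t\|^2\le3\eta^2B_t$.*

The second lemma lets us apply (3) to the difference of two runs.

**Lemma 2.** *(Lift) For $h>0$, define*

$$G_i^h((x,w),\xi)=\Big(\nabla F_i(x,\xi),\ \frac{\nabla F_i(x+hw,\xi)-\nabla F_i(x,\xi)}h\Big).$$

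*With initial point $(x_0,0)$, this field is regular on $\{(x,w):\|w\|\le R\}$.*

*Consider two runs on problem (1) with the same schedule and initial point, and inputs $Z_t$ and $Z_t'$. The run on $G^h$ with that schedule and inputs $(Z_t,(Z_t'-Z_t)/h)$ has reference points $(x_t,(x_t'-x_t)/h)$ and errors $(e_t,(e_t'-e_t)/h)$.*

The third lemma is deterministic.

**Lemma 3.** *(Growth) Let $H_0,\dots,H_m$ be symmetric with $\|H_t\|\le L\le1/(2\eta)$. Let*
$$z_{t+1}=(I-\eta H_t)z_t-\eta q_t,$$
*where $z_0\ne0$ and $z_0^\top H_0z_0\le-\gamma\|z_0\|^2$ for some $\gamma>0$. Put $a_t=\max_{j\le t}\|z_j\|$. If*

$$\sum_{t<m}\|H_{t+1}-H_t\|\le\frac\gamma4\qquad\text{and}\qquad\eta\sum_{t<m}\frac{\|q_t\|^2}{a_t^2}\le\frac\gamma{100},$$

*then $\|z_m\|\ge\frac12e^{\eta\gamma m/5}\|z_0\|$.*

Together they bound the probability of negative curvature in one round.

**Lemma 4.** *(One Window) Fix a round $s$ and $\gamma\in[\epsilon_H,L]$. Let $m=\lceil15\ell/(\eta\gamma)\rceil$ and $\bar B_s=\frac1m\sum_{t=s}^{s+m-1}B_t$. Then*

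$$\Pr\big[-2\gamma\le\lambda_{\min}(\nabla^2f(x_s))<-\gamma\big]\le\frac{C\ell^2\rho^2\bar B_s}{\gamma^2\epsilon_H^2}.$$

*Proof of Theorem 1.* The gradient bound is in Lemma 1. Each $B_t$ occurs in at most $\min\{m,T\}$ windows with $s<T$. Therefore

$$\frac1T\sum_{s<T}\bar B_s\le\frac{\min\{m,T\}}{mT}\cdot9(T+m)\mathcal B\le18\mathcal B .$$

Average Lemma 4 over $s$ and sum over $\gamma=2^j\epsilon_H\le L$, $j\ge0$. These events cover $\{\lambda_{\min}<-\epsilon_H\}$, and the geometric sum gives (5). □

## B Proof of Lemmas

### B.1 Proof of Lemma 1

The gradient field is regular on $\mathbb R^d$, and $\mathbb E[\|\bar\zeta_t\|^2+\kappa|Z_t^\perp|^2]\le\kappa r^2$. So (3) with $\tau=\infty$ gives $\mathbb E\|e_t\|^2\le\mathsf E_t$. With (2), this gives the bound on the step, and by induction all these quantities are finite.

Sum (7) with $\varphi=f$ and $q=\bar\zeta_t+e_t$. We obtain

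$$\sum_{t<N}\mathsf G_t\le\frac{2\Delta}\eta+3N\kappa r^2+2\sum_{t<N}\mathsf E_t,\qquad\sum_{t<N}\mathsf E_t\le\nu^2N+\Gamma+\theta\sum_{t<N}\mathsf G_t .$$

The two summed bounds follow because $\theta\le\frac14$ and $N\ge T$. □

### B.2 Proof of Lemma 2

Let $D(x,w)$ be the second component of $G_i^h$. Then

$$D(x,w)-D(y,w)=\int_0^1\big(\nabla^2F_i(x+thw,\xi)-\nabla^2F_i(y+thw,\xi)\big)w\,dt .$$

For $\|w\|\le R$, the root mean square of this difference is at most $\rho R\|x-y\|\le L\|x-y\|$. By Assumption 3, that of $D(y,w)-D(y,w')$ is at most $L\|w-w'\|$ for every $w'$. Hence the mean-square difference of $G_i^h$ at $(x,w)$ and $(y,w')$ is at most

$$L^2\|x-y\|^2+L^2(\|x-y\|+\|w-w'\|)^2\le4L^2\|(x,w)-(y,w')\|^2 .$$

Also $\mathbb E\|D(x,w)\|^2\le L^2R^2$, which gives the variance and heterogeneity bounds. Finally $D(x_0,0)=0$, so $M$ is unchanged.

For the second claim, let $\Phi(q,q')=(q,(q'-q)/h)$. The answer of $G^h$ at $\Phi(q,q')$ is $\Phi$ applied to the answers at $q$ and $q'$. The map $\Phi$ is linear and commutes with the matrices of the schedule. By induction over calls, every query and reference point of the lifted run is $\Phi$ of the corresponding pair. Equation (2) then identifies the errors. □

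### B.3 Proof of Lemma 3

Put

$$N_t=-\frac{z_t^\top H_tz_t}{\|z_t\|^2},\qquad \chi_t=\frac{\eta\|q_t\|^2}{\gamma\|z_t\|^2}.$$

We show by induction that $N_t\ge\gamma/2$ and $\|z_t\|\ge a_t/2$. Both hold at $t=0$. Suppose they hold up to some $t<m$. Then $\sum_{j\le t}\chi_j\le1/25$.

*Norm.* Let $j\le t$. Take the inner product of the recursion with $z_j$, and use $y\le\gamma/4+y^2/\gamma$. This gives

$$\frac{\|z_{j+1}\|}{\|z_j\|}\ge1+\eta N_j-\eta\frac{\|q_j\|}{\|z_j\|}\ge\Big(1+\frac{\eta\gamma}4\Big)(1-\chi_j).$$

Multiplying these inequalities,

$$\|z_{k}\|\ge\tfrac{24}{25}(1+\eta\gamma/4)^{k-j}\|z_j\|\qquad(j\le k\le t+1). \tag{8}$$

In particular, $\|z_{t+1}\|\ge a_{t+1}/2$.

*Rayleigh quotient.* Let $Q=H_j+N_jI$ and $\eta'=\eta/(1+\eta N_j)$. Then $\|Q\|\le2L\le1/\eta'$, $z_j^\top Qz_j=0$, and

$$\frac{z_{j+1}}{1+\eta N_j}=z_j-\eta'(Qz_j+q_j).$$

Apply (7) to $\varphi(z)=\frac12z^\top Qz$, and then use (8):

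$$z_{j+1}^\top Qz_{j+1}\le(1+\eta N_j)\,\eta\|q_j\|^2\le\tfrac32\gamma\chi_j\|z_j\|^2\le2\gamma\chi_j\|z_{j+1}\|^2 .$$

Thus $N_{j+1}\ge N_j-2\gamma\chi_j-\|H_{j+1}-H_j\|$. Summing gives $N_{t+1}\ge\gamma(1-\frac2{25}-\frac14)\ge\gamma/2$, which completes the induction.

Since $\gamma\le L$, we have $1+\eta\gamma/4\ge e^{\eta\gamma/5}$. The conclusion follows from (8). □

### B.4 Proof of Lemma 4

Let $\mathcal A$ be the event in the lemma and $P=\Pr[\mathcal A]$. On $\mathcal A$, let $-\lambda$ be the smallest eigenvalue of $\nabla^2f(x_s)$, and choose a corresponding unit eigenvector $u$ measurably. Set

$$a=\frac r6\sqrt{\frac{\eta}{nd\gamma}},\qquad\varrho=\frac{\gamma}{20\rho},\qquad\phi_t=a(1-\eta\gamma)^{t-s}.$$

By (4), $\varrho\le e^\ell a$. Also $\eta m\le16\ell/\gamma$.

**Step 1: a second run.** On $\mathcal A$, put $\omega_t=(\lambda+\gamma)\phi_t$ for $s\le t<s+m$. In all other cases put $\omega_t=0$. Then

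$$\eta\sum_{t\ge s}\phi_t^2\le a^2/\gamma,\qquad\eta\sum_t\omega_t^2\le9\gamma a^2. \tag{9}$$

Let $x_t'$ be the run with the same schedule and inputs $\zeta_t^{(i)}-\omega_tu$. These inputs are adapted.

Call a run *long* if the length of its reference path over rounds $s,\dots,s+m$ exceeds $\varrho$. By Cauchy-Schwarz, Markov's inequality and Lemma 1,

$$\Pr[x\text{ long}]\le3\eta^2m^2\bar B_s/\varrho^2\le C\ell^2\rho^2\bar B_s/\gamma^4. \tag{10}$$

Condition on the whole schedule and on the Gaussian vectors before round $s$. This fixes $\mathcal A$, $\lambda$ and $u$. The remaining inputs of the two runs are then Gaussian, with Kullback-Leibler divergence $\frac{nd}{2r^2}\sum_t\omega_t^2\le\frac18$. Pinsker's inequality gives

$$\Pr[\mathcal A,\ x'\text{ long}]\le\Pr[x\text{ long}]+P/4. \tag{11}$$

**Step 2: two short runs force a large error.** Put

$$w_t=x_t'-x_t,\qquad\dot e_t=e_t'-e_t,\qquad H_t=\int_0^1\nabla^2f(x_t+yw_t)\,dy .$$

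Then $w_t=0$ for $t\le s$, $H_s=\nabla^2f(x_s)$, and

$$w_{t+1}=w_t-\eta(H_tw_t+\dot e_t-\omega_tu). \tag{12}$$

Moreover,
$$\|H_{t+1}-H_t\|\le\tfrac\rho2\big(\|x_{t+1}-x_t\|+\|x'_{t+1}-x'_t\|\big).$$
So the total variation of $H$ since round $s$ is at most $\gamma/20$ as long as both paths have length at most $\varrho$.

On $\mathcal A$, define $z_t=w_t+\phi_tu$ for $s\le t\le s+m$. Using $H_su=-\lambda u$ in (12), we get

$$z_s=au,\qquad z_{t+1}=(I-\eta H_t)z_t-\eta q_t,\qquad q_t=\dot e_t-\phi_t(H_t-H_s)u .$$

Let $a_t=\max_{s\le j\le t}\|z_j\|$, so $a_t\ge a$. As long as both paths have length at most $\varrho$,

$$a_t\le2\varrho+a\le3e^\ell a. \tag{13}$$

On $\mathcal A$, let $\tau$ be the first round at which one of the path lengths since $s$ exceeds $\varrho$, capped at $s+m$. Off $\mathcal A$, let $\tau=s$. Define

$$S=\eta\sum_{s\le t<\tau}\|\dot e_t\|^2/a_t^2 .$$

Suppose that $\mathcal A$ holds, neither run is long, and $S\le\gamma/400$. Then $\tau=s+m$, and (9) gives

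$$\eta\sum_{s\le t<s+m}\frac{\|q_t\|^2}{a_t^2}\le2S+\frac{2(\gamma/20)^2}{\gamma}\le\frac\gamma{100}.$$

Lemma 3 now gives $\|z_{s+m}\|\ge\frac12e^{3\ell}a>3e^\ell a$, which contradicts (13). Together with (11), this shows

$$P\le2\Pr[x\text{ long}]+P/4+400\,\mathbb E[S]/\gamma. \tag{14}$$

**Step 3: the error at one scale.** For $k\ge1$, let $R_k=2^{k+1}a$. On $\mathcal A$, let $\tau_k$ be the minimum of $\tau$ and the first round $t\ge s$ with $\|z_t\|>2^ka$. Off $\mathcal A$, let $\tau_k=s$. This is a stopping time, and $\|w_t\|\le R_k$ for all $t<\tau_k$.

By Lemma 2, we may apply (3) to the lifted run with $h=R_k/R$ and stopping time $\tau_k$. Its mean field at the reference point is $(\nabla f(x_t),H_tw_t/h)$. The second component of its input is the same on all nodes, so it does not contribute to the $\kappa$ term.

Keep only the second component on the left of (3). Drop the indicators from the first-component terms on the right, so that these terms and $\nu_t^2$ total at most $\mathsf E_t\le B_t$. Multiply by $h^2$ and sum over the window. With $D_k=\mathbb E\sum_{s\le t<\tau_k}\|\dot e_t\|^2$, this gives

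$$D_k\le h^2m\bar B_s+\theta\,\mathbb E\sum_{s\le t<\tau_k}\big(\|H_tw_t\|^2+\omega_t^2\big)<\infty. \tag{15}$$

We bound the last sum pathwise on $\mathcal A$. By (7) and (12),

$$w_{t+1}^\top H_tw_{t+1}\le w_t^\top H_tw_t-\eta\|H_tw_t\|^2+\eta\|\dot e_t-\omega_tu\|^2 .$$

Sum this from $s$ to $t^*=\tau_k-1$. Replacing $H_t$ by $H_{t+1}$ in the intermediate terms costs at most $\gamma R_k^2/20$ in total. For the final term, use $H_{t^*}\succeq-3\gamma I$ and

$$\|w_{t^*+1}\|\le\tfrac32R_k+\eta\|\dot e_{t^*}-\omega_{t^*}u\| .$$

Since $w_s=0$ and $\eta\gamma\le\frac12$, we obtain

$$\eta\sum_{s\le t<\tau_k}\|H_tw_t\|^2\le14\gamma R_k^2+4\eta\sum_{s\le t<\tau_k}\|\dot e_t-\omega_tu\|^2 .$$

Insert this into (15), and use (9) and $R_k\ge4a$:

$$\eta D_k\le R_k^2\,\eta m\bar B_s/R^2+20\theta\gamma R_k^2P+8\theta\eta D_k .$$

As $\theta\le1/16$,

$$\eta D_k\le2R_k^2\big(\eta m\bar B_s/R^2+20\theta\gamma P\big). \tag{16}$$

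**Step 4: summing over scales.** For $s\le t<\tau$, let $k\ge1$ be the smallest integer with $a_t\le2^ka$. Then $t<\tau_k$ and $a_t\ge R_k/4$. By (13), $k\le5\ell$. Hence (16) gives

$$\frac{\mathbb E[S]}\gamma\le\sum_{1\le k\le5\ell}\frac{16\eta D_k}{\gamma R_k^2}\le\frac{C\ell^2\bar B_s}{\gamma^2R^2}+C\ell\theta P .$$

If $\ell\theta$ is at most a small absolute constant, the last term contributes at most $P/4$ to (14). The lemma follows from (10), $R=\epsilon_H/\rho$ and $\gamma\ge\epsilon_H$. □

## C Proof of the Consequences

### C.1 Notation and Auxiliary Facts

Fix a regular field, inputs and a stopping time as in Definition 3. Put $\alpha=\eta\bar L$ and $\langle Q\rangle_t=\mathbb E[Q\,\mathbb 1_{t<\tau}]$. Define the following sequences, with value zero at negative times:

$$\mathsf e_t=\langle\|e_t\|^2\rangle_t,\qquad\mathsf g_t=\langle\|G(x_t)\|^2+\|\bar\zeta_t\|^2\rangle_t,\qquad\mathsf z_t=\langle|Z_t^\perp|^2\rangle_t,$$
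$$\mathsf c_t=\bar L^2\langle|X_t-\mathbf 1x_t|^2\rangle_t,\qquad\mathsf s_t=\eta^{-2}\langle\|x_{t+1}-x_t\|^2\rangle_t .$$

For the methods below they are finite, by induction and regularity at $x_0$. By (2), $\mathsf s\le3(\mathsf g+\mathsf e)$.

The indicator $\mathbb 1_{t<\tau}$ is $\mathcal F_t$-measurable and nonincreasing in $t$. So one-step conditional inequalities with nonnegative coefficients pass to these sequences.

Write $\lesssim$ for inequality up to a constant. Comparing each local iterate with the reference point gives

$$\Big\langle\frac1n\sum_i\mathbb E_\xi\|G_i(x_t^{(i)},\xi)-G_i(x_{t-1}^{(i)},\xi)\|^2\Big\rangle_t\lesssim\mathsf c_t+\mathsf c_{t-1}+\alpha^2\mathsf s_{t-1}\quad(t\ge1), \tag{17}$$

$$\Big\langle\frac1n\sum_i\mathbb E_\xi\|G_i(x_t^{(i)},\xi)-G_i(x_t^{(i)})\|^2\Big\rangle_t\lesssim\bar\sigma^2+\mathsf c_t. \tag{18}$$

Under Assumption 5, Young's inequality gives

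$$\mathbb E_W|(W(X+V))^\perp|^2\le(1-p/2)|X^\perp|^2+(2/p)|V^\perp|^2. \tag{19}$$

The symbol $\Pi$ denotes convolution with a nonnegative sequence of sum at most one. This sequence may change at each occurrence, but it never depends on the field, the inputs or $\tau$. Shifts, compositions and convex combinations of such operators have the same form, and $\Pi\mathsf u+\Pi\mathsf v\le2\Pi(\mathsf u+\mathsf v)$. Iteration gives two rules for finite nonnegative sequences:

- *Unrolling.* If $\mathsf u_t\le(1-a)\mathsf u_{t-1}+\mathsf v_t$ with $a\in(0,1]$, then $\mathsf u\le a^{-1}\Pi\mathsf v$.
- *Absorption.* If $\mathsf u\le\frac12\Pi\mathsf u+\mathsf v$, then $\mathsf u\le2\Pi\mathsf v$.

**Lemma 5.** *In the setting of Theorem 1, suppose that the right side of (3) bounds $\mathsf e_t+\mathsf c_t$ and that $\mathcal B\lesssim\epsilon_*^2$. If the constant in $\epsilon_*$ is small enough, the method succeeds in $T$ rounds.*

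*Proof.* By Theorem 1 and Markov's inequality, $x_s$ is an $(\epsilon,\epsilon_H)$-SOSP with probability at least $1-2\delta/3$. By Lemma 1, $\frac1T\sum_{t<T}\mathsf c_t\le9\mathcal B$ for the noisy run. So, with probability at least $1-\delta/3$, the random node $i$ satisfies
$$L\|x_s^{(i)}-x_s\|\le\min\{\epsilon,\epsilon_H^2/\rho\}.$$
Moving from $x_s$ to $x_s^{(i)}$ then changes the gradient by at most $\epsilon$ and the Hessian by at most $\epsilon_H^2/L\le\epsilon_H$. □

### C.2 Proof of Theorem 2

Constants in this proof depend on the method. With $K_t=\mathbf C\mathbf A^{t-1}\mathbf B$, we have

$$X_t=\mathbf 1x_0-\eta\sum_{j<t}K_{t-j}g_j .$$

*Structure of the method.* The test with $g=0$ shows that $K_t\to\mathbf 1k^\top$ for some vector $k$. The entries of $K_t$ satisfy a linear recurrence, so the convergence is geometric.

For $\mathbf 1^\top g=0$, the test says that $\sum_tK_tg$ converges to a multiple of $\mathbf 1$. This forces $k^\top g=0$, so $K_t\to\mu J$ for a scalar $\mu$. It also shows that

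$$P_t=\sum_{j=1}^tK_j(I-J)\ \longrightarrow\ \mathbf 1v^\top$$

geometrically, for some $v$ with $v^\top\mathbf 1=0$. The test with $g=\mathbf 1$ gives $\mu>0$. After rescaling $\eta$ and $\mathbf B$, we may assume $\mu=1$.

*Reference point.* Let $g_{-1}=0$ and $\partial_t=(g_t-g_{t-1})^\perp$. Define

$$x_{t+1}=x_t-\eta(\bar g_t+v^\top\partial_t).$$

Summation by parts gives

$$X_t-\mathbf 1x_t=-\eta\sum_{j<t}\Big[(K_{t-j}-J)\mathbf 1\bar g_j+(P_{t-j}-\mathbf 1v^\top)\partial_j\Big]. \tag{20}$$

*Tracking inequality.* Let $b$ be the batchsize. Put $\mathsf q_t=\langle|\partial_t|^2\rangle_t$ and

$$\mathsf i_t=\mathsf z_t+\bar\sigma^2/b+M^2\mathbb 1_{t=0},$$

omitting the middle term for exact gradients. By (17) and (18),

$$\langle\|\bar g_t\|^2\rangle_t\lesssim\mathsf g_t+\mathsf c_t+\mathsf i_t,\qquad\mathsf e\lesssim\mathsf c+\mathsf q+\mathsf i,\qquad\mathsf q\lesssim\Pi\mathsf c+\alpha^2\Pi\mathsf s+\Pi\mathsf i .$$

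The kernels in (20) are summable, so Cauchy-Schwarz gives $\mathsf c\lesssim\alpha^2\Pi(\mathsf g+\mathsf c+\mathsf q+\mathsf i)$. Combining these bounds,

$$\mathsf c+\mathsf q\lesssim\alpha^2\Pi(\mathsf g+\mathsf c+\mathsf q)+\Pi\mathsf i .$$

For small $\alpha$, absorption yields $\mathsf e+\mathsf c\lesssim\alpha^2\Pi\mathsf g+\Pi\mathsf i$. This is (3) with

$$\theta=C\alpha^2,\qquad\kappa=\alpha^{-2},\qquad\nu^2\le C\epsilon_*^2,\qquad\Gamma=CM^2 .$$

The stated parameters give $\theta\le c/\ell$ and $\mathcal B\lesssim\epsilon_*^2$. Lemma 5 completes the proof. □

### C.3 Proof of Theorem 3

Take the network average as the reference point. Double stochasticity gives $\bar y_t=\bar v_t$, so $e_t=\bar v_t-G(x_t)$. Put

$$\mathsf o_t=\beta^2\bar\sigma^2+\frac{\bar\sigma^2}{b_0}\mathbb 1_{t=0},\qquad\mathsf m_t=\mathsf c_t+\mathsf c_{t-1}+\alpha^2\mathsf s_{t-1}+\mathsf o_t,\qquad\mathsf i_t=\mathsf z_t+M^2\mathbb 1_{t=0}.$$

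*Estimator error.* Let $E_t^{(i)}=v_t^{(i)}-G_i(x_t^{(i)})$ and $E_{-1}=0$. Then $E_t=(1-\beta)E_{t-1}+N_t$, where $N_0=E_0$ and, for $t\ge1$,

$$N_t^{(i)}=\beta\,\tilde G_i(x_t^{(i)})+(1-\beta)\big(\tilde G_i(x_t^{(i)})-\tilde G_i(x_{t-1}^{(i)})\big).$$

Here $\tilde G_i=G_i(\cdot,\xi)-G_i$, with $\xi$ the sample of node $i$ in round $t$.

Given $\mathcal F_t$, the vectors $N_t^{(i)}$ are independent and centered. By (17) and (18), $\langle|N_t|^2\rangle_t\lesssim\mathsf m_t$. Unrolling gives

$$\langle|E_t|^2\rangle_t\lesssim\frac{(\Pi\mathsf m)_t}{\beta},\qquad\langle\|\bar E_t\|^2\rangle_t\lesssim\frac{(\Pi\mathsf m)_t}{n\beta},\qquad\text{and so}\qquad\mathsf e\lesssim\frac{\Pi\mathsf m}{n\beta}+\mathsf c. \tag{21}$$

*Consensus error.* For $t\ge1$,

$$v_t^{(i)}-v_{t-1}^{(i)}=G_i(x_t^{(i)})-G_i(x_{t-1}^{(i)})-\beta E_{t-1}^{(i)}+N_t^{(i)} .$$

Including the initial round, we get $\langle|V_t-V_{t-1}|^2\rangle_t\lesssim(\Pi\mathsf m)_t+M^2\mathbb 1_{t=0}$. Apply (19) and unroll, first for $Y$ and then for $X$:

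$$\mathsf c\lesssim\frac{\alpha^2}{p^4}(\Pi\mathsf m+\Pi\mathsf i). \tag{22}$$

*Closing the recursion.* Let $\theta_0=\alpha^2/(n\beta)=4c^2/\ell$. Since $n\beta\le p^4$, we have $\alpha^2/p^4\le\theta_0$. Insert (22) into the definition of $\mathsf m$ and absorb:

$$\mathsf m\lesssim\alpha^2\Pi\mathsf s+\Pi\mathsf o+\frac{\alpha^2}{p^4}\Pi\mathsf i .$$

Insert this into (21) and (22), use $n\beta\le1$ and $\mathsf s\le3(\mathsf g+\mathsf e)$, and absorb again:

$$\mathsf e+\mathsf c\lesssim\theta_0\Pi\mathsf g+\frac{\theta_0}{p^4}\Pi\mathsf i+\frac{\Pi\mathsf o}{n\beta}.$$

Since $\beta b_0\ge1$, this is (3) with

$$\theta=C\theta_0,\qquad\kappa=p^{-4},\qquad\nu^2=C\beta\bar\sigma^2/n,\qquad\Gamma=C(\bar\sigma^2/n+M^2/p^4).$$

The parameter choice gives $\nu^2+\kappa r^2\lesssim\epsilon_*^2$ and

$$\frac1\eta\lesssim L\sqrt\ell\,\max\Big\{\frac{\bar\sigma}{n\epsilon_*},\frac1{p^2}\Big\}.$$

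So the stated $T$ gives $\mathcal B\lesssim\epsilon_*^2$, and Lemma 5 applies. □

### C.4 Proof of Corollary 1

(a) Noisy D-PSGD is $X_{t+1}=W_t(X_t-\eta(V_t+Z_t))$, where $v_t^{(i)}=G_i(x_t^{(i)},\xi_t^{(i)})$ with independent samples. Let $N_t^{(i)}=v_t^{(i)}-G_i(x_t^{(i)})$. For the analysis, use the reference point

$$x_t=\bar x_t+\eta u_t,\qquad u_0=0,\qquad u_{t+1}=(1-\alpha)u_t+\bar N_t .$$

This is allowed by Definition 1, which permits calls to the means $G_i$. Then

$$e_t=\frac1n\sum_iG_i(x_t^{(i)})-G(x_t)+\alpha u_t,\qquad\mathsf c_t=\big\langle\bar L^2|X_t^\perp|^2+\alpha^2\|u_t\|^2\big\rangle_t ,$$

so $\mathsf e\le4\mathsf c$. By (18), (19) and unrolling,

$$\mathsf c\lesssim\frac\alpha n\Pi(\bar\sigma^2+\mathsf c)+\frac{\alpha^2}{p^2}\Pi(\bar\sigma^2+\bar\varsigma^2+\mathsf c+\mathsf z).$$

Choose

$$\alpha=c\min\Big\{\frac{n\epsilon_*^2}{\bar\sigma^2},\ \frac{p\,\epsilon_*}{\bar\sigma+\bar\varsigma},\ p\Big\}.$$

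Absorption gives $\mathsf e+\mathsf c\le\epsilon_*^2+\Pi\mathsf z$. So (3) holds with $\theta=c/\ell$, $\kappa=1/\theta$, $\nu=\epsilon_*$ and $\Gamma=0$. Take $r=\sqrt\theta\,\epsilon_*$ and apply Lemma 5.

(b) These methods have a single iterate $x_{t+1}=x_t-\eta(v_t+\bar\zeta_t)$ and start from exact gradients. We claim that $\mathsf e\le\alpha^2\chi^2\Pi\mathsf s$. For gradient descent, $\mathsf e=0$.

PAGE sets $v_t=G(x_t)$ with probability $1/N$, and otherwise $v_t=v_{t-1}+G(x_t,\xi)-G(x_{t-1},\xi)$. Thus
$$\mathsf e_t\le(1-1/N)\mathsf e_{t-1}+\alpha^2\mathsf s_{t-1}.$$

In EF21, node $i$ overwrites $k$ uniformly random coordinates of $v_{t-1}^{(i)}$ with those of $G_i(x_t)$, and $v_t$ is the average over nodes. The mean-square local error $\mathsf a_t$ satisfies $\mathsf e_t\le\mathsf a_t$ and
$$\mathsf a_t\le\Big(1-\frac k{2d}\Big)\mathsf a_{t-1}+\frac{2d}k\alpha^2\mathsf s_{t-1}.$$

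With delays, $v_t$ averages the values $G_i(x_j)$ at rounds $j\in[t-D,t]$ that may depend on $i$. Thus
$$\mathsf e_t\le\alpha^2D\sum_{j=t-D}^{t-1}\mathsf s_j .$$

The claim follows in each case. Take $\eta=c/(L(1+\chi\sqrt\ell))$ and $r=\epsilon_*$. Absorption gives (3) with $\theta=6\alpha^2\chi^2$, $\kappa=1$ and $\nu=\Gamma=0$. Lemma 5 applies. □

## D Proof of Proposition 1

All runs start at zero. We write $x_{t,j}$ for coordinate $j$ of $x_t$.

(a) Fix a smooth function $\psi$ with $\psi(y)=-y$ for $y\le2$ and $\psi$ constant for $y\ge3$. Let $\omega=10\pi/\log d$ and

$$f(x)=\psi(\omega x_1)+\sum_{j=2}^4\cos(x_1+2\pi j/3)\,(1-\cos x_j).$$

For large $d$, the constants $L,\rho,\Delta$ can be taken absolute, with $L\ge1$. Let $T=\lfloor1/(\eta\omega^2)\rfloor$. With probability $1-o(1)$, the first four noise coordinates have size at most $d^{-0.4}$ in all $T$ rounds. On this event we show by induction that

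$$|x_{t,1}-\eta\omega t|\le d^{-0.3},\qquad|x_{t,j}|\le d^{-0.2}\quad(j=2,3,4).$$

While these bounds hold, the first coordinate advances by $\eta\omega+O(d^{-0.4})$ per round. Its total deviation is therefore $O(Td^{-0.4})\le d^{-0.3}$.

Apart from the added noise, coordinate $j$ is multiplied in round $t$ by the positive factor

$$1-\eta\cos(\eta\omega t+2\pi j/3)+O(d^{-0.3}).$$

Any sum of consecutive cosines here has size at most $1/\sin(\eta\omega/2)\le\pi/(\eta\omega)$. So any product of consecutive factors is at most $e^{\pi/\omega+1}=e\,d^{0.1}$. Hence $|x_{t+1,j}|\le eTd^{-0.3}\le d^{-0.2}$, which closes the induction.

At every point, one of the three cosines in $f$ is at most $-\frac12$. Along the trajectory, the corresponding diagonal Hessian entry is therefore at most $-\frac13$.

(b) Let $f(x)=\varphi(x_1)$, where $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(y)=\min\{1,\max\{-1,|y|-2\}\}.$$

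Then $L=\rho=1$, $f$ is bounded below, and $\varphi(y)=-y^2/2$ on $[-1,1]$. Consider

$$x_{t+1}=x_t-\tfrac12(\chi_tG(x_t)+\zeta_t),$$

where independently $\chi_t=-2$ with probability $\theta/9$ and $\chi_t=1$ otherwise. Since $\mathbb E(\chi_t-1)^2=\theta$, inequality (3) holds with $\pi_0=1$.

Inside $[-1,1]$, each round multiplies the first coordinate by $0$ or $\frac32$ and then adds $-\zeta_{t,1}/2$. Let $k=\lfloor\frac14\log_{3/2}d\rfloor$. Suppose that every $k$ consecutive rounds before $T$ contain one with $\chi_t=-2$, and that $|\zeta_{t,1}|\le d^{-1/4}$ for all $t<T$. Then, by induction,

$$|x_{t,1}|\le\tfrac12d^{-1/4}\sum_{j<k}(3/2)^j\le1 .$$

The two suppositions fail with probability at most

$$T(1-\theta/9)^k+2Te^{-\sqrt d/2}\le2T\big(d^{-\theta/15}+e^{-\sqrt d/2}\big).$$

(c) Use the function from (b). Run noisy gradient descent, but set the first coordinate of $G(x_t)+\zeta_t$ to zero whenever its size is at most $r$. On pairs, treat the two first coordinates jointly. Then $\|e_t\|\le r$ always.

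The first coordinate of the iterate stays at zero until some $|\zeta_{t,1}|$ exceeds $r$. This has probability at most $2e^{-d/2}$ in each round. □
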